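# Motion Planning for Hybrid Dynamical Systems over Long Horizons: Worst-Case Rates for HyRRT and Lower Bounds for Black-Box Planners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the effort of motion planning for hybrid systems grows with the length of the plan. The systems are Lipschitz, with $n$ states, $m$ inputs, and bounded flow and jump sets. Suppose that some plan consists of $N$ jumps and constant-input flows of bounded duration. Let $\delta$ be its clearance and $\Lambda$ its gain, a bound on how it amplifies perturbations.

Firstly, we show that HyRRT, rooted near the start of this plan, succeeds in $O(N^{m+(n+1)/2}(\Lambda/\delta)^{n+m})$ expected iterations if the plan only jumps, or if $m\ge2$ and $N\ge1/\delta$. The remaining cases cost an extra factor $O(1/\delta+\log^{n+2}(2N\Lambda))$. The published analysis is exponential in $N$ even when $\Lambda=1$.

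Secondly, for large $N$ and small $\delta$, we construct systems on which HyRRT needs order $N^{m+(n+1)/2}(\Lambda/\delta)^{n+m}$ iterations.

Thirdly, in the same range, we consider all planners that access the dynamics through a simulator. Suppose that a chain of balls of radius at least $\delta$, linked by $N$ jumps with margin $\delta/(2N)$, leads from the initial set to the goal. Then HyRRT is worst-case optimal up to a constant factor. For nonexpansive systems, the optimal number of simulator calls, allowed at arbitrary states, is $\Theta(N^{m+(n-1)/2}\delta^{-(n+m)})$.

## 1 Introduction

A motion planner must produce an input, and the trajectory it generates, that carry a system safely from an initial set to a final set. For robots that walk, juggle or collide, this trajectory both flows and jumps, and one task can involve many impacts. It is therefore important to know how the planning effort grows with the length of the plan.

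Wang and Sanfelice [1] posed the planning problem for hybrid equations [2] and introduced HyRRT, a version of the rapidly-exploring random tree (RRT) algorithm [3] for such systems. Their main result bounds the probability of failure after $k$ iterations by $ae^{-bk}$, with unspecified $a,b>0$. The argument builds on [4]. It cuts a plan into $N$ pieces and surrounds the cut points by balls whose radii grow geometrically. The common ratio exceeds $\max\{5/2,K\}$, where $K$ is the Lipschitz constant of the jump map in the state. The number $5/2$ pays for nearest-neighbor selection. Because of it, the certified rate $b$ is exponentially small in $N$ even if the dynamics never separate two trajectories.

Recent work treats the horizon in other settings. Deshpande and How [5] obtain a tree size polynomial in the horizon for a pruned search on differentially flat systems, where spare control authority corrects errors along the way. Liu, Tabbara, Sibai and Mallada [6] prove minimax bounds for estimating reachable sets from independent trajectory endpoints. Their model excludes adaptive sampling. We know of no earlier matching upper and lower bounds in the horizon for RRT with random inputs.

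This paper gives such bounds for Lipschitz systems with bounded flow and jump sets, without any controllability assumption. Define

$$Q(N,\rho):=N^{m+\frac{n-1}{2}}\rho^{-(n+m)}. \tag{1}$$

The results are as follows. The lower bounds hold for large $N$ and small $\delta$.

1. Suppose a plan has $N$ pieces, clearance $\delta$ and gain $\Lambda$, and the tree has a root near its start. Then HyRRT fails with probability at most $\exp(N-ck/(\Gamma Q))$, where $Q=Q(N,\delta/\Lambda)$ (Theorem 1). The factor $\Gamma$ is $1$ for plans that only jump. For fixed $\delta$ and $\Lambda$, it is at most polylogarithmic in $N$.
2. For plans that only jump, neither the rate $1/Q$ nor the running time $NQ$ can be improved, even for nonexpansive systems (Theorem 2).
3. On problems that have a funnel of $N$ jumps and radius $\delta$, every black-box planner needs order $NQ(N,\delta)$ simulator calls in the worst case. HyRRT attains this order (Theorem 3).
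4. On nonexpansive systems with a plan of $N$ pieces and clearance $\delta$, the best black-box planner needs order $Q(N,\delta)$ calls (Theorem 4). A state and input grid of mesh $\delta/N$ would use order $(N/\delta)^{n+m}$.

Several tools have antecedents. Funnels go back to the attraction sequences of [3] and to sequential composition [7]. The gain is defined through a contraction metric [8]. Hiding a small perturbation of the dynamics is a standard route to lower bounds; see [9]. The exponent $(n-1)/2$ comes from the same second-order geometry as in the approximation of convex bodies [10] and the placement of Steiner points for shortest paths [11].

Section 2 fixes notation and recalls HyRRT, and Section 3 states the problem. Sections 4 and 5 give the upper and lower bounds for HyRRT. Section 6 treats arbitrary planners, and Section 7 contains two examples. The lemmas are proved in the appendices.

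## 2 Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\mu$ for Lebesgue measure, and $\zeta_n$ for the volume of the unit ball of $\mathbb R^n$. The coordinate vectors are $e_1,e_2,\dots$. Also, $s_+:=\max\{s,0\}$ and $\mathbb N:=\{0,1,\dots\}$.

The positive constants $c,c'$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $n$, $m$ and the parameters $\beta,\bar T,p_{\rm s},p_{\rm f}$ introduced below.

### 2.2 Preliminaries

A hybrid system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$, where $n,m\ge1$, has the form

$$\dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D .$$

The projections of $C$ and $D$ onto the state space are $C'$ and $D'$. Solution pairs $\psi=(\phi,\upsilon)$ are parameterized by the elapsed time $t$ and the number of jumps $j$; see [1, Section 2].

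A planning problem is a tuple $\mathcal P=(X_0,X_f,X_u,(C,f,D,g))$. A *motion plan* is a compact solution pair whose state starts in $X_0$ and ends in $X_f$, and which avoids the unsafe set $X_u\subset\mathbb R^n\times\mathbb R^m$. Fix a maximal flow duration $\bar T>0$.

**Definition 1 (Pieces and clearance).** A plan has *$N$ pieces* if it is a concatenation of $N$ solution pairs, each of which is a single jump or a constant-input flow lasting at most $\bar T$. At a junction, the input is that of the later piece. The plan has *clearance* $\delta>0$ if:

1. the $\delta$-balls about its first and last states lie in $X_0$ and $X_f$, respectively;
2. for every $(t,j)$, the set $\psi(t,j)+\delta(\mathbb B\times\mathbb B)$ misses $X_u$;
3. this set lies in $C$ if $\psi$ flows from $(t,j)$, and in $D$ if $\psi$ jumps from $(t,j)$.

Items 1 and 2 alone define *safety clearance*.

The $\delta_f$-inflation of [1, Section 6.1] adds $\delta_f(\mathbb B\times\mathbb B)$ to $C$ and to $D$. A plan with safety clearance $\delta_s$ has clearance $\min\{\delta_s,\delta_f\}$ in the inflated system. Our upper bounds therefore apply to inflated systems with this value of $\delta$.

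### 2.3 The HyRRT Algorithm

We use HyRRT with uniform sampling and a complete input library [1, Sections 5 and 6.2]. Its parameters are $\bar T$, two probabilities $p_{\rm s},p_{\rm f}\in(0,1)$, and sets $X_c\supset C'$ and $X_d\supset D'$. The tree starts with finitely many roots in $X_0$. We identify vertices with their states. Each iteration performs the following steps.

**Step 1:** With probability $p_{\rm s}$, draw $x_{rand}$ uniformly from $C'$ and set $X_\star=X_c$. Otherwise, draw it uniformly from $D'$ and set $X_\star=X_d$.

**Step 2** (`nearest_neighbor`): Among the vertices in $X_\star$, select a vertex $x$ nearest to $x_{rand}$.

**Step 3** (`new_state`): Flow if $x\in C'\setminus D'$, and jump if $x\in D'\setminus C'$. If $x$ lies in both sets, flow with probability $p_{\rm f}$ and jump otherwise. Draw the input uniformly from the slice $\{u:(x,u)\in C\}$ or $\{u:(x,u)\in D\}$, as appropriate. A flow holds this input for a duration uniform on $[0,\bar T]$, and stops early if it would leave $C$.

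**Step 4:** Add the new edge unless it is trivial or meets $X_u$. The endpoint of a jump is assigned a safe input value whenever one exists.

An iteration in which Step 2 or Step 3 is impossible does nothing. Let $\tau$ be the number of iterations until the tree has a vertex in $X_f$. The path to that vertex is a motion plan.

## 3 Problem Statement

The following assumption is in force throughout, for a fixed $\beta\ge\max\{1,\bar T\}$.

**Assumption 1.** The sets $C$ and $D$ are closed subsets of $\beta\mathbb B\times\beta\mathbb B$. The sets $C'$ and $D'$, and all nonempty slices in Step 3, have positive measure. The maps $f$ and $g$ are Lipschitz on $\mathbb R^n\times\mathbb R^m$, and $|f|\le\beta$ on $C$.

Let $\Phi_s(x,u)$ be the solution of $\dot x=f(x,u)$ at time $s$, starting from $x$ with constant input $u$.

**Definition 2 (Black-box planner).** A *black-box planner* knows $X_0,X_f,X_u,C,D$, but not $f$ or $g$. A *call* at any pair $(x,u)$ returns $g(x,u)$ and $\Phi_s(x,u)$ for all $s\in[0,\bar T]$. The planner may be adaptive and randomized, and its computation is unrestricted. It succeeds if it outputs a motion plan $(\phi,\upsilon)$.

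The *complexity* of a class of problems is the least $k$ such that some planner making at most $k$ calls succeeds with probability at least $1/2$ on every problem in the class.

HyRRT is a black-box planner that makes at most one call per iteration.

**Problem 1.** Determine the worst-case size of $\tau$ in terms of the length and clearance of a plan. Compare it with the complexity of planning by any black-box method.

**Example 1 (Actuated bouncing ball).** The running example of [1] has

$$f(x,u)=(x_2,-\gamma),\qquad g(x,u)=(x_1,-\lambda x_2+u),$$

with $\gamma>0$ and $\lambda\in(0,1)$. It flows when $x_1\ge0$. It jumps when $x_1=0$, $x_2\le0$ and $u\ge0$. For a plan with $N$ pieces, the argument of [1] guarantees success only after a number of iterations exponential in $N$. Section 7 gives a polynomial bound on a bounded operating region.

## 4 Convergence Rate Analysis of HyRRT

### 4.1 Gain of a Motion Plan and Funnels

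**Definition 3 (Gain).** A plan with finitely many pieces and clearance $\delta$ has *gain* $\Lambda\ge1$ if there are matrices $M_{t,j}$, indexed by its hybrid times, with the following properties. Their singular values lie in $[1,\Lambda]$, and their condition numbers are at most $\beta$. Moreover, the functions

$$d_{t,j}(x):=|M_{t,j}(x-\phi(t,j))|$$

satisfy, on each piece with input $u^*$,

$$d_{t,j+1}(g(x,u))\le d_{t,j}(x)+\beta\Lambda|u-u^*|\quad\text{if the piece jumps from }(t,j), \tag{2}$$

$$d_{t+s,j}(\Phi_s(x,u))\le d_{t,j}(x)+\beta\Lambda s|u-u^*|\quad\text{if it flows through }[t,t+s]\times\{j\}, \tag{3}$$

whenever $d_{t,j}(x)\le\delta$ and $|u-u^*|\le\delta$.

**Remark 1.** Suppose that $f$ and $g$ are $\beta$-Lipschitz in $u$, that $g$ is $K$-Lipschitz in $x$ with $K\ge1$, and that

$$\langle f(x,u)-f(y,u),x-y\rangle\le\kappa|x-y|^2$$

with $\kappa\ge0$. For a plan ending at $(T,J)$, take $M_{t,j}=e^{\kappa(T-t)}K^{J-j}I$. Grönwall's inequality shows that the plan has gain $e^{\kappa T}K^J$. We call the system *nonexpansive* if these conditions hold with $\kappa=0$ and $K=1$. In that case $\Lambda=1$. ▲

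The next notion describes a chain of balls directly, without reference to a plan.

**Definition 4 (Funnel).** An *$(N,\rho)$-funnel* consists of closed balls $B_0,\dots,B_{N'}$ of radii at least $\rho$ and inputs $u_0,\dots,u_{N'}$, with $N'\le N$, such that:

1. for $i<N'$, the set $\big(B_i+\frac{\rho}{2N}\mathbb B\big)\times\big(u_i+\frac{\rho}{2N}\mathbb B\big)$ lies in $D\setminus X_u$, and $g$ maps it into $B_{i+1}$;
2. $B_{N'}\subset X_f$, and $B_{N'}\times\{u_{N'}\}$ misses $X_u$.

### 4.2 Convergence Rate Guarantee

**Theorem 1.** *Let $\mathcal P$ satisfy Assumption 1.*

*(a) Suppose that some plan has at most $N$ pieces, clearance $\delta$ and gain $\Lambda$, and that some root lies within $\delta/(2\Lambda)$ of its initial state. Then, for all $k\in\mathbb N$,*

$$\mathrm{Prob}[\tau>k]\le\exp\Big(N-\frac{ck}{\Gamma\,Q(N,\delta/\Lambda)}\Big),$$

*where*

$$\Gamma:=\begin{cases}1&\text{if the plan only jumps},\\ 1+1/(\delta N)&\text{if it has flows and }m\ge2,\\ 1/\delta+\ln^{n+2}(2N\Lambda)&\text{if it has flows and }m=1.\end{cases}$$

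*In particular, $\mathbb E\tau\lesssim\Gamma N\,Q(N,\delta/\Lambda)$.*

*(b) If there is an $(N,\rho)$-funnel with a root in $B_0$, then $\mathrm{Prob}[\tau>k]\le\exp(N-ck/Q(N,\rho))$.*

The roots are drawn only once, so some hypothesis on them is needed. Ours corresponds to the event P1 in [1, Section 6.5].

The proof lets the radii along the plan grow arithmetically, by order $\delta/N$ per piece. We first bound the probability that nearest-neighbor selection stays within so small an allowance. We then treat one piece, and finally add up the waiting times.

### 4.3 Probabilistic Guarantees on `nearest_neighbor` and `new_state`

The first lemma replaces the factor $5/2$ of [1, 4] by an arbitrary additive loss $\eta$. The probability it gives scales as $\eta^{(n-1)/2}$, whereas sampling a ball of radius $\eta$ would give $\eta^n$.

**Lemma 1.** *Let $S$ be $C'$ or $D'$, and let $x_c+(r+\eta)\mathbb B\subset S$ with $r,\eta>0$. Suppose the tree has a vertex in $x_c+r\mathbb B$. When $x_{rand}$ is drawn from $S$, the selected vertex lies in $x_c+(r+\eta)\mathbb B$ with probability at least*

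$$\frac{\zeta_n\,r\,(2r\eta)^{(n-1)/2}}{2^n\mu(S)}.$$

*Proof.* See Appendix A.

For the next two lemmas, fix a plan as in Theorem 1(a). Put $\rho=\delta/\Lambda$ and $Q=Q(N,\rho)$. Say that the tree is *$r$-near* $(t,j)$ if it has a vertex $y$ with $d_{t,j}(y)\le r$.

**Lemma 2.** *Let $(t,j)$ be a hybrid time of the plan other than the last. Let $\xi>0$ and $\delta/2\le r\le\delta-\xi\delta$, and suppose the tree is $r$-near $(t,j)$. With probability $\gtrsim\rho^n\xi^{(n-1)/2}$, the next iteration selects a vertex $x$ with $d_{t,j}(x)\le r+\xi\delta$ and chooses the regime that the plan follows from $(t,j)$.*

*Proof.* See Appendix A.

A *chain* is a sequence $A_0,\dots,A_L$ of properties of the tree, each of which persists once it holds, together with numbers $q_1,\dots,q_L\in(0,1]$. We require that, whenever $A_{l-1}$ holds, $A_l$ holds after the next iteration with conditional probability at least $q_l$. The *cost* of the chain is $\sum_l1/q_l$.

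**Lemma 3.** *Let $\delta/2\le r\le\delta-\delta/(2N)$. For each piece, there is a chain of cost $\lesssim\Gamma Q$ from "the tree is $r$-near the start of the piece" to "the tree is $(r+\delta/(2N))$-near its end".*

*Proof.* See Appendix B.

**Lemma 4.** *Join at most $N$ chains end to end, each of cost at most $H$. If the first property holds initially, then the last fails after $k$ iterations with probability at most $\exp(N-k/(2H))$.*

*Proof.* See Appendix C.

### 4.4 Proof of Theorem 1

(a) Initially the tree is $(\delta/2)$-near $(0,0)$. Apply Lemma 3 to the pieces in order. The last property gives a vertex within distance $\delta$ of the final state of the plan, and this vertex lies in $X_f$. Lemma 4 gives the tail bound. Summing the tail, truncated at $1$, gives the bound on $\mathbb E\tau$.

(b) Suppose the tree has a vertex in $B_i$. By Lemma 1 with $\eta=\rho/(2N)$, the next iteration jumps from a vertex in $B_i+\eta\mathbb B$ with probability $\gtrsim\rho^nN^{-(n-1)/2}$. It then draws an input in $u_i+\eta\mathbb B$ with probability at least $(\eta/\beta)^m$. This adds a vertex in $B_{i+1}$. Each stage is thus a chain of cost $\lesssim Q(N,\rho)$, and Lemma 4 applies. ∎

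## 5 A Matching Lower Bound for HyRRT

### 5.1 Lower Bound Guarantee

All lower bounds are proved in the range

$$\beta\ge8n+6,\qquad N\ge20n,\qquad 0<\delta\le\frac1{32n}. \tag{4}$$

**Theorem 2.** *Assume (4), let $\Lambda\ge1$, and put $Q=Q(N,\delta/\Lambda)$. There is a problem satisfying Assumption 1 that has a plan consisting of $N$ jumps, with clearance $\delta$ and gain $\Lambda$, and on which the following hold for every choice of roots in $X_0$ and of $X_c,X_d$:*

*(a) $\mathrm{Prob}[\tau>k]\ge1/2$ for all $k\le cNQ$;*

*(b) $\mathrm{Prob}[\tau>k]\ge\frac34e^{-c'k/Q}$ for all $k\in\mathbb N$.*

*If $\Lambda=1$, the system is nonexpansive.*

Thus any bound $ae^{-bk}$ valid on this problem has $b\lesssim1/Q$. If $b\asymp1/Q$, then $\ln(2a)\gtrsim N$. Both terms in the exponent of Theorem 1 therefore have the right order when $\Gamma\asymp1$.

In the example, the tree must make order $N$ small advances. After each advance, it quickly surrounds its leading vertex with useless vertices. These confine the Voronoi cell of the leading vertex to a region whose volume is of the order in Lemma 1.

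### 5.2 A Template for the Hard Problems

All problems in Sections 5 and 6 have $f=0$ and $C=D=X\times U$, where

$$X=4\sqrt n\,\mathbb B,\qquad U=(8n+6)\mathbb B,\qquad X_0=-e_1+\delta\mathbb B,\qquad X_f=\{x:x_1\le-2-\delta\}.$$

The jump map is assembled from at most $2n+2$ *modes* $g_0,g_1,\dots$, each a function of $x$ and of a local input $v\in\mathbb R^m$. Let $\Pi$ be the projection onto $[-3,3]^n$, and let $\chi(s)=\min\{1,(2-s)_+\}$. Set

$$g(x,u)=\sum_a\chi(|u-4ae_1|)\,\Pi\big(g_a(x,u-4ae_1)\big).$$

Inputs outside the balls $4ae_1+\mathbb B$ are unsafe. The projection will be inactive at all reachable states. A safe jump therefore applies one mode with $|v|\le1$.

The summands have supports with disjoint interiors. Hence $g$ is $K$-Lipschitz in $x$ if all modes are. Our modes are $4$-Lipschitz in $v$, so $g$ is Lipschitz in $u$ with constant $4+3\sqrt n\le\beta$.

Each such system is the $\delta$-inflation of the system in which the radii of $X$ and $U$ are reduced by $\delta$. The plans below are also plans of that smaller system, so the examples fall within the setting of [1].

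### 5.3 Proof of Theorem 2

**The system.** Put

$$\rho=\frac\delta\Lambda,\qquad R=4\rho,\qquad\eta=\frac{2\rho}{N-2},\qquad w=2\sqrt{R\eta}.$$

The *level* of a state is $\sigma(x)=(R-|x_1-R|)_+$. The modes are:

- the *climb* $g_0(x,v)=\max\big\{\sigma(x),\ \min\{2\rho,\ R+\eta-|x-Re_1|-|v|\}\big\}\,e_1$;
- the *exit* $g_1(x,v)=-(2+\Lambda\sigma(x))e_1$;
- $2(n-1)$ *screens* $\sigma(x)e_1\pm we_i$, for $i=2,\dots,n$;
- two constant *caps*, with values $-Re_1$ and $3Re_1$.

The exit is $\Lambda$-Lipschitz in $x$, and the other modes are $1$-Lipschitz.

**The plan.** Start at $-e_1$ and climb $N-1$ times with $v=0$. This visits $0,\eta e_1,\dots,2\rho e_1$. One exit then leads to $-(2+2\delta)e_1$. This plan has clearance $\delta$. It has gain $\Lambda$, with $M=I$ at the last state and $M=\Lambda I$ at all others.

**Progress of the tree.** Flows create no new states. Let $Y\le2\rho$ be the largest level in the tree. Initially $Y=0$, and $X_f$ cannot be reached before $Y\ge\rho$.

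Call a vertex $x$ *active* if $|x-Re_1|<R-Y+\eta$. Roots and the images of caps and exits are at distance at least $2R$ from $Re_1$, so they are not active. Nor is the image of a screen, since its squared distance from $Re_1$ is at least

$$(R-Y)^2+4R\eta\ge(R-Y+\eta)^2 .$$

Thus active vertices have the form $se_1$ with $s\ge0$ and $Y-\eta<s\le Y$.

A *trial* is an iteration that selects an active vertex and chooses to jump. An *attempt* is a trial with $|u|<\eta$. Every vertex satisfies $R-|x-Re_1|\le\sigma(x)\le Y$. So $Y$ increases only at attempts, and then by at most $\eta$. Reaching $X_f$ therefore requires at least $(N-2)/2$ attempts.

**Screens appear between attempts.** Divide the iterations into *blocks*, each of which ends at the next attempt. Call a block *bad* if it ends before each of the $2n$ screens and caps has been applied in one of its trials. Call it *good* if it ends and is not bad.

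The inputs of successive trials are independent and uniform on $U$. An attempt precedes a given mode with probability at most $\eta^m\le\eta$. Hence

$$\mathrm{Prob}[\text{one of the first }N\text{ blocks is bad}]\le2nN\eta\le8n\delta\le\tfrac14. \tag{5}$$

**Screens delay the next attempt.** Consider an iteration in a block whose predecessor is good. Suppose $x_{rand}=y$ selects an active vertex $se_1$. Both caps are in the tree, so $-R\le y_1\le2R$.

For each $i\ge2$ and each sign, the previous block supplied a vertex $s'e_1\pm we_i$ with $|s-s'|\le2\eta$. This vertex is no closer to $y$ than $se_1$ is. Therefore

$$\pm2wy_i\le w^2+(s-s')(2y_1-s-s')\le w^2+8R\eta=3w^2 .$$

So $y$ lies in the box $[-R,2R]\times[-2w,2w]^{n-1}$. Since $\mu(X)\ge1$, the conditional probability of an attempt at this iteration is at most

$$q:=3R(4w)^{n-1}\eta^m .$$

Note that $q\le1/2$ and $q\asymp1/Q$.

**Conclusion.** Let $Z$ count the attempts, among the first $k$ iterations, that end a block with a good predecessor. Then $\mathbb EZ\le kq$. If $\tau\le k$ and none of the first $N$ blocks is bad, then $Z\ge(N-4)/2\ge N/4$. By (5) and Markov's inequality,

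$$\mathrm{Prob}[\tau\le k]\le\frac14+\frac{4kq}N .$$

This proves (a).

With probability at least $3/4$, the first block is good or never ends. If it never ends, then $\tau=\infty$. If it is good, the next $k$ iterations contain no attempt with probability at least $(1-q)^k\ge e^{-2qk}$. One attempt does not suffice to reach $X_f$, so (b) follows. ∎

**Remark 2.** The factor $K$ in the ratio $\max\{5/2,K\}$ of [1] is unavoidable. Let $K>1$ and $K^J\ge2$. In the construction above, take $N=20n$ and $\rho=2\delta K^{-J}$, and replace the exit by

$$-\big(2+K\max\{0,\ \sigma(x)-\rho,\ -2-x_1\}\big)e_1 .$$

The jump map is now $K$-Lipschitz in $x$. The $N-1$ climbs followed by $J$ exits form a plan with clearance $\delta$. While $Y\le\rho$, every exit leads to $-2e_1$. The same proof shows that HyRRT needs $\gtrsim(K^J/\delta)^{n+m}$ iterations with probability at least $1/2$. For fixed $K$, Theorem 1 and Remark 1 match this up to a polynomial in $J$. ▲

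## 6 Complexity Analysis of Black-Box Planners

### 6.1 Complexity Guarantees

**Theorem 3.** *Assume (4). Consider the class of problems that satisfy Assumption 1 and have an $(N,\delta)$-funnel with $B_0=X_0$. Its complexity is $\asymp N^{m+(n+1)/2}\delta^{-(n+m)}$, and HyRRT attains this order.*

*The lower bound holds even if $f=0$, the map $g$ is $4$-Lipschitz in $x$ and $\beta$-Lipschitz in $u$, and some plan of at most $N$ jumps has clearance $\delta$.*

**Theorem 4.** *Assume (4). Consider the class of nonexpansive problems that satisfy Assumption 1 and have a plan with at most $N$ pieces and clearance $\delta$. Its complexity is $\asymp N^{m+(n-1)/2}\delta^{-(n+m)}$.*

In this section, $Q=Q(N,\delta)$. For the lower bounds, we arrange order $Q$ disjoint regions in which an advance can be hidden. Theorem 3 hides each advance independently. Theorem 4 uses one region for all advances, which keeps the jump map nonexpansive. For the upper bound in Theorem 4, it suffices to simulate from points on the walls of a coarse grid.

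### 6.2 A Family of Problems with Hidden Jumps

Use the template of Section 5.2 with

$$R=4\delta,\qquad h=\Big\lfloor\frac{N-1}{n+1}\Big\rfloor\ge8,\qquad\eta=\frac{2\delta}h,\qquad\sigma(x)=\operatorname{dist}\big((x_1)_+,2R\mathbb Z\big).$$

Let $\pi:\mathbb R\to\mathbb R$ be the continuous function that equals $2Ri$ on each *plateau* $[2Ri-R/2,\,2Ri+R/2]$, $i\in\mathbb Z$, and is affine between plateaus. The modes are:

- the *climb* $g_0(x,v)=G(x,v)e_1$, where $G$ is specified later and satisfies $\sigma\le G\le R$;
- the *exit* $g_1(x,v)=-(2+\sigma(x))e_1$;
- the *transfer* $g_2(x,v)=(\sigma(x)+\pi(v_1))e_1$;
- for each $i=2,\dots,n$, an *overwrite*, which replaces $x_i$ by $v_1$.

Transfer inputs with $v_1$ outside the plateaus are also declared unsafe. Then only a climb can safely increase the level $\sigma$. Every plan starts at level $0$ and must reach level $\delta=h\eta/2$ before it enters $X_f$.

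Let $\Theta$ be the set of pairs $\theta=(\bar x,\bar v)\in[0,\frac12]^n\times\frac12\mathbb B$ such that

$$\bar x_1\in R+4R\,\mathbb N,\qquad\bar x_2,\dots,\bar x_n\in6\sqrt{R\eta}\,\mathbb N,\qquad\bar v\in4\eta\,\mathbb Z^m .$$

Define

$$\alpha_\theta(x,v)=R-|x-\bar x|-|v-\bar v|,\qquad Z_\theta=\{(x,v):\alpha_\theta(x,v)+2\eta>\sigma(x)\}.$$

**Lemma 5.** *We have $\alpha_\theta(x,v)\le\sigma(x)$ everywhere, and the sets $Z_\theta$ are pairwise disjoint. Moreover, $|\Theta|\ge32$ and $|\Theta|\gtrsim Q$.*

*Proof.* See Appendix D.

A *round* with parameter $\theta$ consists of $n+1$ jumps: a transfer with $v=(\bar x_1-R)e_1$, the overwrites with $v=\bar x_ie_1$, and a climb with $v=\bar v$. If the round starts at level $l\eta\le R$, its climb starts at $\bar x-(R-l\eta)e_1$, where $\alpha_\theta=\sigma=l\eta$.

For both choices of $G$ below, the appropriate round ends at $(l+1)\eta e_1$ when $0\le l<h$. Starting from $-e_1$, these $h$ rounds and one exit form a plan with at most $N$ jumps and clearance $\delta$.

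In each lower bound we draw $G$ at random. By averaging, it then suffices to consider deterministic planners. The sets known to the planner do not depend on $G$.

### 6.3 Proof of Theorem 3

The upper bound is Theorem 1(b). For the lower bound, draw $\theta_0,\dots,\theta_{h-1}$ independently and uniformly from $\Theta$. Set

$$G=\max\Big\{\sigma,\ \max_{0\le l<h}F_l(\alpha_{\theta_l})\Big\},\qquad F_l(s)=\min\{(l+1)\eta,\ 4s-3(l-1)\eta\}.$$

The function $F_l$ is $4$-Lipschitz and equals $(l+1)\eta$ for $s\ge(l-\frac12)\eta$. It satisfies $F_l(s)\le s+\frac32\eta$ for all $s$, and $F_l(s)\le s$ for $s\le(l-1)\eta$. Together with Lemma 5, this gives

$$F_l(\alpha_{\theta_l}(x,v))>\sigma(x)\quad\Longrightarrow\quad(x,v)\in Z_{\theta_l}\ \text{ and }\ |\sigma(x)-l\eta|<\eta. \tag{6}$$

In particular, the round with parameter $\theta_l$ leads from level $l\eta$ exactly to $(l+1)\eta e_1$.

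**The funnel.** The required margin is $\eta'=\delta/(2N)$, and $(2n+2)\eta'\le\eta/2$. Use the inputs of the plan. Round $0$ starts from the ball $X_0$, and round $l\ge1$ from $Re_1+(R-l\eta)\mathbb B$. On the $\eta'$-neighborhood of this ball, the level is at least $l\eta-\eta'$.

Write $\theta_l=(\bar x,\bar v)$. The transfer maps this neighborhood into the ball with center $\bar x_1e_1$ and radius $R-l\eta+\eta'$. Each overwrite sets one more coordinate of the center and adds $2\eta'$ to the radius. We arrive at the ball with center $\bar x$ and radius $R-l\eta+(2n-1)\eta'$.

After allowing the margin in both state and input, the climb has

$$\alpha_{\theta_l}\ge l\eta-(2n+1)\eta'\ge(l-\tfrac12)\eta .$$

It therefore lands in $Re_1+(R-(l+1)\eta)\mathbb B$. After the last round, the exit lands in $-(2+3\delta)e_1+2\delta\mathbb B\subset X_f$. All these balls have radius at least $\delta$.

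**What a call reveals.** Say that a call at $(x,u)$ *tests* $(l,\theta)$ if $(x,u)\in Z_\theta$ and $|\sigma(x)-l\eta|<\eta$. Each call tests at most two pairs. The index $l$ is *found* when $(l,\theta_l)$ is tested.

By (6), until $l$ is found the answers equal those of the system with the $l$th term deleted from $G$. Given the other parameters, the planner therefore follows a fixed list of tests at index $l$ until it finds $l$. Hence

$$\mathrm{Prob}[\,l\text{ is found within its first }t\text{ tests}\,]\le t/|\Theta|. \tag{7}$$

**What a plan reveals.** Let $l<h/2$. Every plan has a first jump that raises the level above $l\eta$. At this jump, $\sigma(x)\le l\eta<F_{l'}(\alpha_{\theta_{l'}})$ for some $l'$. By (6) and the definition of $F_{l'}$,

$$(l'-1)\eta<l\eta<(l'+1)\eta .$$

So $l'=l$, and a call at this jump finds $l$.

Let $h'=\lceil h/2\rceil$. Given a planner that makes at most $k$ calls, append calls at these $h'$ jumps of its output, when they exist. If the planner succeeds, all $h'$ indices are then found.

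There are at most $2(k+h')$ tests in total. So at least half of these indices receive at most $t=4(k+h')/h'$ tests each. By (7) and Markov's inequality, the probability of success is at most

$$\frac{2t}{|\Theta|}=\frac{8(k/h'+1)}{|\Theta|}.$$

If this is at least $1/2$, then $k\ge h'|\Theta|/32\gtrsim NQ$. ∎

### 6.4 Proof of Theorem 4

**Lower bound.** Draw one $\theta$ uniformly from $\Theta$, and set

$$G=\max\big\{\sigma,\ \min\{2\delta,\ \alpha_\theta+\eta\}\big\}.$$

The system is nonexpansive, and $h$ rounds with parameter $\theta$ followed by an exit give the required plan. Outside $Z_\theta$ we have $G=\sigma$, so the planner makes a fixed sequence of calls until one lands in $Z_\theta$.

The first jump of any plan that raises the level lies in $Z_\theta$. Append a call at that jump of the output. By disjointness, a planner with $k$ calls succeeds with probability at most $(k+1)/|\Theta|$. Hence $k\gtrsim Q$ is necessary.

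**Upper bound.** Let $\mathcal W\subset\mathbb R^n$ consist of the points that have one coordinate in $\frac{\delta}{12\sqrt n}\mathbb Z$ and all other coordinates in $\frac{\delta}{5\sqrt{nN}}\mathbb Z$.

**Lemma 6.** *For all $x,y\in\mathbb R^n$, some $z\in\mathcal W$ satisfies*

$$|x-z|+|z-y|\le\max\Big\{|x-y|,\frac\delta4\Big\}+\frac\delta{8N}.$$

*Proof.* See Appendix E.

Let $\mathcal V$ be a $\delta/(8\beta^2N)$-net of $\beta\mathbb B\subset\mathbb R^m$ of size $\lesssim(N/\delta)^m$. The planner performs the following steps.

**Step 1:** Call the simulator at every pair in $(\mathcal W\cap\beta\mathbb B)\times\mathcal V$. Since $|\mathcal W\cap\beta\mathbb B|\lesssim\delta^{-n}N^{(n-1)/2}$, this takes $\lesssim Q$ calls.

**Step 2:** Choose any *candidate*. A candidate is a hybrid arc with an input, not required to obey the dynamics, such that:

- it consists of at most $N$ jumps and constant-input flows lasting at most $\bar T$, with inputs from $\mathcal V$;
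- it satisfies items 1–3 of Definition 1 with $\delta/2$ in place of $\delta$;
- for each piece, with initial state $\hat x$ and input $u$, and each $z\in\mathcal W\cap\beta\mathbb B$, the recorded jump or flow from $(z,u)$ stays within $|z-\hat x|+\delta/(8N)$ of the piece at equal times.

These conditions involve only the known sets and the recorded answers.

**Step 3:** Starting from the candidate's initial state, simulate its inputs and durations, and output the result. This takes at most $N\le Q$ calls.

A candidate exists. Take the arc of the promised plan and round the input of each piece to $\mathcal V$. The last condition then follows from nonexpansiveness and $\bar T\le\beta$.

We claim that, for any candidate, the output stays within $\frac\delta4(1+i/N)$ of it through the first $i$ pieces. This is clear for $i=0$. Suppose the next piece starts at $\hat x$ on the candidate and at $y$ on the output. Lemma 6 gives $z\in\mathcal W$ with

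$$|\hat x-z|+|z-y|\le\frac\delta4\Big(1+\frac iN\Big)+\frac\delta{8N}\le\frac\delta2 .$$

By the candidate's clearance, $z\in\beta\mathbb B$, so the motion from $z$ was recorded. The output stays within $|y-z|$ of that motion, and that motion stays within $|z-\hat x|+\delta/(8N)$ of the candidate. This proves the claim for $i+1$.

The output is thus always within $\delta/2$ of the candidate. By the candidate's clearance, it is a motion plan. ∎

**Remark 3.** Two questions are not settled here. First, the planner above calls the simulator at states it has not reached, so it does not follow the forward propagation template of [1, Section 4]. We do not know whether a planner following that template can attain order $Q$ on nonexpansive systems. Second, our lower bounds use trivial flows, and we do not know whether the factor $\Gamma$ in Theorem 1 is necessary. ▲

## 7 Examples

**Example 2 (Actuated bouncing ball in Example 1, revisited).** Restrict all coordinates of $(x,u)$ to $[-b_0,b_0]$. Suppose that some plan has $N$ pieces and safety clearance $\delta\le1$, and inflate the system by $\delta$. Each flight of the plan lasts at most $2b_0/\gamma$.

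Define $\vartheta$ backward along the plan. It is $0$ at the final time, satisfies $\dot\vartheta=-1$ during flows, and satisfies $\vartheta(t,j)=-\lambda\vartheta(t,j+1)$ at jumps. Then

$$1+|\vartheta|\le b_1:=1+\frac{2b_0}{\gamma(1-\lambda)}.$$

Let $z=x-\phi$ be the deviation from the plan. During flows, $z_1+\vartheta z_2$ and $z_2$ are constant. At a jump with the plan's input, the first quantity is unchanged and the second is multiplied by $-\lambda$. Hence

$$M_{t,j}=b_1\begin{pmatrix}1&\vartheta(t,j)\\0&1\end{pmatrix}$$

certifies the gain $\Lambda=b_1^2$, for a $\beta$ that depends only on $b_0,\gamma,\lambda,\bar T$. This gain does not depend on $N$.

If some root lies within $\delta/(2b_1^2)$ of the start of the plan, Theorem 1 gives, for the inflated system,

$$\mathbb E\tau\lesssim N^{5/2}\delta^{-3}\big(\delta^{-1}+\ln^4(2N)\big).$$

**Example 3 (Closeness to a prescribed plan).** The main theorem of [1] also asserts that, except with exponentially small probability, the plan found is close to the prescribed one. Closeness there forces the same number of jumps. Theorem 1 omits this clause because it does not hold in general. Moncton and Frew [12] identified a related difficulty for planners that prune.

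Take $n=m=1$, $C=D=[-1,1]^2$, $f=0$ and $g(x,u)=u$. Let $X_u=\emptyset$, $X_0=[-\frac14,\frac14]$ and $X_f=[\frac12,1]$. The single jump from $0$ to $\frac34$ is a plan with clearance $\frac14$.

Run HyRRT with one root $x_0\in X_0$, and let $k\ge4$. With probability $\gtrsim k^{-2}$, the first two iterations jump into $(x_0-\frac1k,x_0)$ and $(x_0,x_0+\frac1k)$. Each later iteration then selects the state $x_0$ with probability at most $1/(2k)$. A plan in the tree with exactly one jump must jump from $x_0$. So, with probability $\gtrsim k^{-2}$, the tree contains no such plan after $k$ iterations.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Let $y$ be a vertex in $x_c+r\mathbb B$, and set

$$E=\{z:|z-x_c|+|z-y|\le r+\eta\}\subset S .$$

The vertex $y$ is eligible in Step 2 because $S\subset X_\star$. If $x_{rand}\in E$, the selected vertex $x$ satisfies

$$|x-x_c|\le|x-x_{rand}|+|x_{rand}-x_c|\le|y-x_{rand}|+|x_{rand}-x_c|\le r+\eta .$$

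The set $E$ is an ellipsoid with one semiaxis $(r+\eta)/2$. Its other $n-1$ semiaxes equal

$$\tfrac12\sqrt{(r+\eta)^2-|y-x_c|^2}\ \ge\ \tfrac12\sqrt{2r\eta}.$$

The bound follows by computing $\mu(E)/\mu(S)$. ∎

**Lemma 2.** Let $y$ be a vertex with $d_{t,j}(y)\le r$. We first find a large Euclidean ball that contains $y$ and lies in $\{d_{t,j}\le r\}$.

Translate so that $\phi(t,j)=0$. Let $P=M_{t,j}^\top M_{t,j}$, and let $s_1\le s_2$ be the extreme singular values of $M_{t,j}$. Put $x_c=y-Py/s_2^2$. Expanding about $y$ gives, for every $x$,

$$x^\top Px\le y^\top Py+s_2^2\big(|x-x_c|^2-|y-x_c|^2\big).$$

Let $B$ be the ball about $x_c$ with squared radius $|y-x_c|^2+(r^2-y^\top Py)/s_2^2$. It contains $y$, and by the last display it lies in $\{d_{t,j}\le r\}$. Since $|Py|^2\ge s_1^2\,y^\top Py$, its radius is at least $rs_1/s_2^2\ge\rho/(2\beta)$.

Furthermore,

$$B+\xi\rho\mathbb B\subset\{d_{t,j}\le r+\xi\delta\}\subset\phi(t,j)+\delta\mathbb B .$$

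By clearance, the last ball lies in $C'$ or $D'$, according to the regime of the plan. Apply Lemma 1 with $\eta=\xi\rho$. The random choices in Steps 1 and 3 match that regime with probability $\gtrsim1$. ∎

## Appendix B: Proof of Lemma 3

Put $\epsilon=\delta/(16N)$, so that the allowance for the piece is $8\epsilon$. Let $u^*$ be the input of the piece.

We use two consequences of clearance, recalling that $|x-\phi(t,j)|\le d_{t,j}(x)$. First, after a selection as in Lemma 2, an input within $\varrho\le\delta$ of $u^*$ is drawn with probability at least $(\varrho/\beta)^m$. Second, all edges constructed below keep $d\le\delta$ and $|u-u^*|\le\delta$, so they are neither stopped early nor rejected.

**Jump piece.** Apply Lemma 2 with $\xi\delta=\epsilon$, and draw an input within $\epsilon/(\beta\Lambda)$ of $u^*$. By (2), the tree is then $(r+2\epsilon)$-near the end of the piece. This has probability

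$$\gtrsim\rho^nN^{-(n-1)/2}(\rho/N)^m=1/Q .$$

**Flow piece.** Let the piece occupy $[t_0,t_1]\times\{j\}$. Drawing an accurate input and an accurate duration in one iteration is too unlikely. We instead halve the remaining time repeatedly, which relaxes the accuracy required of the input.

Let $L=\lceil\log_2(N\Lambda)\rceil$. Let $A_0$ say that the tree is $r$-near $(t_0,j)$. For $1\le l\le L$, let $A_l$ say that the tree is

$$\Big(r+2\epsilon\sum_{i=1}^li^{-2}\Big)\text{-near }(t,j)\quad\text{for some }t\in[t_0,t_1]\text{ with }t_1-t\le2^{-l}\bar T .$$

Suppose $A_{l-1}$ holds with remaining time $s=t_1-t$. If $s\le2^{-l}\bar T$, then $A_l$ already holds. Otherwise, require the following of the next iteration:

- a selection as in Lemma 2, with $\xi\delta=\epsilon/l^2$;
- an input within $2^{l-1}\epsilon/(l^2\beta^2\Lambda)$ of $u^*$, a radius that is at most $\delta$ because $2^{l-1}<N\Lambda$;
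- a duration in $(s-2^{-l}\bar T,\,s)$.

Since $s\le2^{1-l}\beta$, the input adds at most $\epsilon/l^2$ in (3). So $A_l$ holds afterward, and we may take

$$q_l\gtrsim\rho^n(Nl^2)^{-\frac{n-1}2}\Big(\frac{2^l\rho}{Nl^2}\Big)^m2^{-l}=\frac{2^{l(m-1)}}{l^{\,n+2m-1}\,Q}.$$

Now suppose $A_L$ holds. Then the remaining time satisfies $s\le\beta/(N\Lambda)$, and some vertex $y$ has $d_{t,j}(y)\le r+4\epsilon$. Consider any $x$ and $u$ with

$$d_{t,j}(x)\le r+5\epsilon,\qquad|u-u^*|\le\frac{\delta}{16\beta^2}.$$

By (3), $d_{t+s',j}(\Phi_{s'}(x,u))\le r+6\epsilon$ for all $s'\in[0,s]$. This trajectory stays in $C$, so its speed is at most $\beta$. With $\omega=\epsilon/(\beta\Lambda)$, it follows that

$$d_{t_1,j}(\Phi_{s'}(x,u))\le r+7\epsilon\qquad\text{whenever }(s-\omega)_+\le s'\le s .$$

If $s\le\omega$, take $x=y$ and $s'=0$, and the target property already holds. Otherwise, select such an $x$ by Lemma 2, draw such a $u$, and draw a duration in $(s-\omega,s)$. This has probability

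$$\gtrsim\rho^nN^{-\frac{n-1}2}\,\delta^m\,\frac\rho N=\frac{\delta(N\Lambda)^{m-1}}Q .$$

The cost of the chain is therefore

$$\lesssim Q\Big(\sum_{l=1}^Ll^{\,n+2m-1}2^{-l(m-1)}+\frac{(N\Lambda)^{1-m}}\delta\Big).$$

For $m\ge2$, the sum is bounded and the last term is at most $1/(\delta N)$. For $m=1$, the sum is at most $L^{n+2}$. In both cases the cost is $\lesssim\Gamma Q$. ∎

## Appendix C: Proof of Lemma 4

Number the properties of the joined chain consecutively. Let $\tau_0=0$, and let $\tau_l$ be the first iteration later than $\tau_{l-1}$ after which $A_l$ holds. Given the past, $\tau_l-\tau_{l-1}$ is dominated by a geometric variable $G_l$ with parameter $q_l\ge1/H$.

Put $b=1/(2H)$, so that $b\le q_l/2$. Then

$$\mathbb Ee^{bG_l}=\frac{q_l}{e^{-b}-1+q_l}\le\frac1{1-b/q_l}\le e^{2b/q_l}.$$

Since $\sum_l1/q_l\le NH$, the last of the times $\tau_l$ has $\mathbb Ee^{b\tau_l}\le e^N$. Markov's inequality completes the proof. ∎

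## Appendix D: Proof of Lemma 5

The level is a $1$-Lipschitz function of $x_1$, and $\sigma(\bar x)=R$. Hence

$$\sigma(x)\ge(R-|x_1-\bar x_1|)_+\ge\alpha_\theta(x,v).$$

For $(x,v)\in Z_\theta$, the first inequality implies

$$|v-\bar v|<2\eta,\qquad|x-\bar x|<R+2\eta\le2R,\qquad|x-\bar x|-|x_1-\bar x_1|<2\eta .$$

The last two bounds give

$$\sum_{i\ge2}(x_i-\bar x_i)^2=|x-\bar x|^2-|x_1-\bar x_1|^2<8R\eta .$$

Thus every coordinate of $(x,v)$ differs from that of $\theta$ by less than half the corresponding spacing of $\Theta$. The sets $Z_\theta$ are therefore disjoint.

Counting grid points gives

$$|\Theta|\gtrsim R^{-1}(R\eta)^{-(n-1)/2}\eta^{-m}\asymp Q .$$

Finally, (4) gives $\eta\le1/128$, so there are at least $33$ choices of $\bar v$. ∎

## Appendix E: Proof of Lemma 6

If $|x-y|<\delta/4$, extend the segment symmetrically to length $\delta/4$. By convexity of the norm, this does not decrease the sum of the distances from any point to the two endpoints. We may therefore assume $|x-y|\ge\delta/4$.

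On the middle third of the segment, some coordinate ranges over an interval of length at least $\delta/(12\sqrt n)$. So the middle third contains a point $z_0$ at which that coordinate lies in $\frac\delta{12\sqrt n}\mathbb Z$. Rounding the other coordinates gives $z=z_0+\Delta\in\mathcal W$ with $|\Delta|^2\le\delta^2/(100N)$.

For any vector $a\ne0$, concavity of the square root gives

$$|a+\Delta|\le|a|+\frac{\langle a,\Delta\rangle}{|a|}+\frac{|\Delta|^2}{2|a|}.$$

Apply this with $a=z_0-x$ and with $a=z_0-y$. These vectors point in opposite directions, so the linear terms cancel. Both have length at least $\delta/12$. Therefore

$$|x-z|+|z-y|\le|x-y|+\frac{12|\Delta|^2}\delta\le|x-y|+\frac\delta{8N}. \qquad ∎$$
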